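\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tx}{\tilde{x}}
\newcommand{\hG}{\widehat{G}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Minimax Online Sparse Sliced Inverse Regression\\ in Linear Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Cui and Xu proposed an online sparse sliced inverse regression for $p$ covariates, $d$ directions and $H$ slices. It costs $O(pdH)$ per observation, and their main theorem asserts almost sure convergence without a rate. We give a one-pass method whose memory and amortized time per observation are $O(p+sH)$, where $s$ bounds the number of active covariates. Under a fourth moment condition, its squared projection error has mean at most $Cs\{H+\nu\log(ep/s)\}/(t\lambda)$ at every time $t$. Here $\lambda$ is the signal strength and $\nu\le C\sqrt H$ measures second moments within slices. For $H=2d$ and $\lambda\lesssim 1/d$ we prove a matching lower bound, valid also for batch estimators. If $s$ is exact, or if a vanishing threshold is used, the method eventually selects the active covariates and is almost surely equivalent to a batch estimator that knows them. This gives the exact almost sure rate, including its constant.
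\end{abstract}

\section{Introduction}
Sufficient dimension reduction (SDR) seeks a matrix $B\in\R^{p\times d}$ such that
\begin{equation}\label{model}
y\indep x\mid B^Tx,
\end{equation}
where $y\in\R$ is a response and $x\in\R^p$ is a vector of covariates. The target is the column space $\col(B)$, or its orthogonal projection $P_B$. Sliced inverse regression (SIR) \cite{Li} estimates it from the means of $x$ within $H$ slices of the response. In high dimensions one assumes that $B$ has at most $s$ nonzero rows. For Gaussian covariates and $t$ observations, Lasso-SIR \cite{LZL} has squared error of order $s\log p/(t\lambda)$, where $\lambda$ is the signal strength. The batch minimax rate $s\{d+\log(ep/s)\}/(t\lambda)$ is studied in \cite{LLHL,TSY,HTL} for light-tailed covariates. Batch methods for heavy-tailed elliptical covariates appear in \cite{CZZ,ZMM}.

For data streams, Cai, Li and Zhu \cite{CLZ} gave online versions of SIR that maintain a $p\times p$ matrix. Cheng, Cui and Xu \cite{CCX} avoided this matrix by combining incremental principal components with the truncated gradient. Their Theorem 4, the result closest to ours, states that the estimated space converges almost surely. They leave open the gap in accuracy between their method and batch Lasso-SIR.

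More is known for a single sparse coefficient vector. Multistage stochastic approximation attains fast rates in linear memory when the gradient noise is controlled in the maximum norm \cite{ANW,JKT,IBJP}. Running such a method for each slice would cost order $pH$. Online hard thresholding \cite{YS} attains the batch rate in linear regression with memory of order $p^2$, and streaming single-index models are treated in \cite{Han}. We know of no published minimax guarantee for online sparse SIR.

In this article we construct a new online estimator and strengthen the conclusion of \cite[Theorem 4]{CCX} in three ways.
\begin{enumerate}
\item Convergence is quantified by a risk bound that holds for all $t$ and $p$ under four moments. We prove a matching lower bound. In particular, with $H=2d$ slices and $\lambda\lesssim1/d$, the worst-case rate under four moments is $s\{d+\sqrt d\log(ep/s)\}/(t\lambda)$, and it is attained online.
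\item The almost sure rate is determined exactly, through a law of the iterated logarithm.
\item Time per observation falls from $O(pdH)$, and memory from $O(pH)$, to $O(p+sH)$. When $sH\le p$, this is the cost of reading one observation. The slice means are never stored.
\end{enumerate}

The main new device is a screening step that trades covariates for slices. It starts with all covariates and a few randomly merged slices. It then repeatedly halves the number of covariates and doubles the number of merged slices, so that memory stays fixed. Its ingredients are known: the count sketch \cite{CCF}, successive elimination \cite{EMM,HCN}, and the majority comparisons of median-of-means tournaments \cite{LM}. We also use hard thresholding with enlarged or approximate supports \cite{JTK,HIS}, and iterate averaging \cite{PJ}, whose almost sure efficiency in fixed dimension was studied in \cite{Pel}.

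Section 2 derives the algorithm and Section 3 states its convergence properties. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

\section{Online Sparse Sliced Inverse Regression by Screening}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. For a matrix $Z$, let $Z_j$ be its $j$th row, $\supp Z$ its set of nonzero rows, and $Z^+$ its Moore--Penrose inverse. For a set $F$, the matrix $Z_F$ is $Z$ with the rows outside $F$ set to zero. For a covariance matrix $\Sigma$, the notation $\Sigma_F$ means that both rows and columns outside $F$ are set to zero.

As in \cite{CLZ,CCX}, the slices $I_1,\dots,I_H$ are fixed before the stream starts. Put $\tx=x-\E x$, $\Sigma=\cov(x)$, $\phi=(\mathbf 1\{y\in I_h\})_{h\le H}$ and $\pi=\E\phi$. Define
\[
M=(m_1,\dots,m_H)=\cov(x,\phi),\qquad
\Gamma_H=\sum_{h=1}^H\frac{m_hm_h^T}{\pi_h},\qquad
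\Theta=\Sigma^{-1}M .
\]
Thus $\Gamma_H$ is the covariance matrix of the slice means. Under the conditions of Section 3, $\col(\Theta)=\col(B)$. Following \cite{CLZ}, we estimate $\Theta$.

For $Z\in\R^{p\times H}$ let
\[
G(Z)=\cov(x,\phi-Z^Tx)=\Sigma(\Theta-Z).
\]
Given a block of $b\ge2$ observations, $\hG(Z)$ is the corresponding sample covariance, with divisor $b-1$. Any of its rows can be accumulated from running sums. Throughout, $a\ge4$ is an integer tuning constant, $k=as$ and $L=\lceil\log(ep/s)\rceil$.

\subsection{Screening the Rows of the Gradient}
The following procedure looks for the large rows of $G(Z)$ without storing all of $\hG(Z)$. Every block in it consists of new observations. Ties are broken by index, and a set that is already small enough is kept whole.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} $\mathrm{Screen}(Z,n)$
\smallskip\hrule
\begin{enumerate}
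\item \emph{Halving.} Set $J=\{1,\dots,p\}$. For $i=1,\dots,\lceil\log_2H\rceil$:
\begin{enumerate}
\item Draw $R\in\R^{H\times a2^i}$ with independent rows, each uniform on the signed coordinate vectors.
\item From two blocks of size $1+\lceil2^{-i/4}n\rceil$, compute $T_j=\langle\hG'_j(Z)R,\hG''_j(Z)R\rangle$ for $j\in J$.
\item Keep in $J$ the $\max\{k,\lceil|J|/2\rceil\}$ indices with the largest $T_j$.
\end{enumerate}
\item \emph{Voting.} From one block of size $n$, compute $A_j=\hG_j(Z)$ for $j\in J$. Then read $L$ blocks of size $1+\lceil n/L\rceil$. A block votes for $j$ if $\langle A_j,\hG_j(Z)\rangle\ge\|A_j\|^2/2$. The score of $j$ is $\|A_j\|$ if it gets at least $L/2$ votes, and $0$ otherwise.
\item Return the $k$ indices in $J$ with the largest scores.
\end{enumerate}
\hrule\medskip

If $n\ge H+L$, halving reads at most $15n$ observations and voting at most $4n$. No noise level has to be supplied, because each row is tested against its own preliminary estimate.

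\subsection{The Algorithm}
The constants $C_{\min},C_{\max},K$ below are those of Section 3. Let
\[
\gamma=1/C_{\max},\qquad \mathcal Z=\{Z:\|Z\|_\op^2\le K/(C_{\min}H)\},\qquad n_\ell=(s+H+L)4^\ell .
\]
The Frobenius projection $\Pi$ onto the convex set $\mathcal Z$ clips singular values and preserves zero rows.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2} Online sparse SIR with screening and averaging
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $s$, $d$, $a$ and a threshold parameter $\theta\ge0$. Set $Z^{(0)}=0$ and $Q=0$.

\noindent Epoch $\ell=0,1,\dots$ consists of the next $20an_\ell$ observations. Both steps below run on them in parallel.
\begin{enumerate}
\item \emph{Search.} Start from $Z=Z^{(\ell)}$ and perform $a$ rounds. In each round set $F=\supp Z\cup\mathrm{Screen}(Z,n_\ell)$, and use a new block of size $n_\ell$ to update
\[
Z\leftarrow\Pi\{Z+\gamma\hG(Z)_F\}.
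\]
Obtain $Z^{(\ell+1)}$ by keeping the $s$ rows of $Z$ with the largest norms.
\item \emph{Averaging.} Let $W=W_\ell=\{j:\|Z^{(\ell)}_j\|>\theta\ell/\sqrt{Hn_\ell}\}$. Set $U_0=Z^{(\ell)}_W$ and $Q\leftarrow Q_W$. Split the epoch into $2^\ell$ blocks of size $b_\ell=20an_02^\ell$. At the end of block $q$, set
\[
Q\leftarrow Q+b_\ell U_{q-1},\qquad U_q=U_{q-1}+\gamma\hG(U_{q-1})_W .
\]
\end{enumerate}
\textbf{Output:} If an averaging block ends at time $t$, set $\bar\Theta_t=Q/t$. Otherwise set $\bar\Theta_t=\bar\Theta_{t-1}$, with $\bar\Theta_0=0$. The columns of $\hat B_t$ are the $d$ leading left singular vectors of $\bar\Theta_t$.
\smallskip\hrule\medskip

We count arithmetic operations and stored numbers, with $a$ fixed. The iterate $Z$ has at most $s+ak$ nonzero rows, so a residual $\phi-Z^Tx$ costs $O(sH)$. Multiplying it by $R^T$ costs $O(H)$. Halving step $i$ maintains $O(|J|2^i)$ sums with $|J|\le\max\{k,\lceil p2^{1-i}\rceil\}$. Voting maintains $O(|J|H)$ sums with $|J|\le\max\{k,\lceil p/H\rceil\}$. Both counts are $O(p+sH)$. Each singular value decomposition costs $O(sH\min\{s,H\})$ and can be charged to a block of at least $s+H$ observations. Table 1 summarizes the comparison.

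\begin{table}[ht]
\centering
\caption{Cost of online SIR methods (ours is amortized)}
\begin{tabular}{l|c|c}
\hline
Method & Time per observation & Memory\\ \hline
Cai, Li and Zhu \cite{CLZ} & at least $p^2$ & at least $p^2$\\
Cheng, Cui and Xu \cite{CCX} & $O(pdH)$ & $O(pH)$\\
Algorithm 2 & $O(p+sH)$ & $O(p+sH)$\\ \hline
\end{tabular}
\end{table}

\section{Convergence Properties}
We use the following conditions.
\begin{itemize}
\item[(A1)] The observations are independent copies of $(x,y)$, and the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$, where $C_{\min}>0$.
\item[(A2)] $\E(u^T\tx)^4\le K$ for every unit vector $u$.
\item[(A3)] Model \eqref{model} holds with $B$ of rank $d$, and $\E(x\mid B^Tx)$ is affine in $B^Tx$. The set $S=\supp B$ satisfies $|S|\le s\le p$.
\item[(A4)] $1/(KH)\le\pi_h\le K/H$ for all $h$, and the $d$th largest eigenvalue $\lambda$ of $\Gamma_H$ is positive.
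\end{itemize}
Conditions (A2) and (A3) are not in the list of \cite{CCX}, but they are implicit there through the use of Lasso-SIR, whose theory is for sparse models with Gaussian covariates. The sliced stability assumed in \cite{CCX} makes $\lambda$ comparable to the $d$th eigenvalue of $\cov\{\E(x\mid y)\}$ once there are enough balanced slices. We need neither distinct eigenvalues nor a bound on their ratio. We also do not need the requirement $t\lambda=p^\alpha$, $\alpha>1/2$, of Lasso-SIR.

Define
\begin{equation}\label{nu}
v_j=1+\max_h\E(\tx_j^2\mid y\in I_h),\qquad \nu=\text{the average of the $s$ largest }v_j .
\end{equation}
The algorithm does not use $\nu$ or $\lambda$. By the Cauchy--Schwarz inequality, $\nu\le1+K\sqrt H$.

In this section $a$ is a sufficiently large integer determined by $(C_{\min},C_{\max},K)$, and $C$ depends only on these three constants. Expectations include the randomness of the algorithm.

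\begin{theorem}\label{main}
Under (A1)--(A4), for every $\theta\ge0$ and every $t\ge1$, the output of Algorithm 2 satisfies
\begin{equation}\label{risk}
\E\|P_{\hat B_t}-P_B\|^2\le C\,\frac{s\{H+\nu\log(ep/s)+\theta^2\log^2t\}}{t\lambda}.
\end{equation}
Moreover, $P_{\hat B_t}\to P_B$ almost surely.
\end{theorem}

For $\theta=0$ and bounded $H$, the bound is $O\{s\log(ep/s)/(t\lambda)\}$. This is the Gaussian batch rate, obtained in one pass under four moments.

We next fix the distribution and let $t\to\infty$. Let $\hat B_t^{\rm or}$ consist of the $d$ leading left singular vectors of $(\widehat\Sigma_t)_S^+\widehat M_t$, where $\widehat\Sigma_t$ and $\widehat M_t$ are sample covariances of all $t$ observations. This oracle estimator knows $S$. Put
\[
\varepsilon=\phi-\pi-\Theta^T\tx,\qquad
\psi=(I-P_B)\Sigma_S^+\tx\,\varepsilon^T\Theta^+,\qquad
\sigma^2=\|\cov(\operatorname{vec}\psi)\|_\op .
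\]

\begin{theorem}\label{as}
Assume (A1)--(A4). The following statements hold almost surely.

(i) For any fixed $\theta\ge0$, we have $S\subset W_\ell$ for all large $\ell$, and
\[
\limsup_{t\to\infty}\frac{t}{\log\log t}\|P_{\hat B_t}-P_B\|^2\le\frac{CH}{\lambda}.
\]

(ii) If $|S|=s$ or $\theta>0$, then $W_\ell=S$ for all large $\ell$, and
\begin{equation}\label{expansion}
P_{\hat B_t}-P_B=\frac1t\sum_{i=1}^t(\psi_i+\psi_i^T)+o(t^{-1/2}),\qquad
P_{\hat B_t}-P_{\hat B_t^{\rm or}}=o(t^{-1/2}).
\end{equation}
Consequently,
\begin{equation}\label{lil}
\limsup_{t\to\infty}\frac{t}{\log\log t}\|P_{\hat B_t}-P_B\|^2=4\sigma^2 .
\end{equation}
\end{theorem}

By \eqref{expansion}, the online estimator also has the same normal limit as the oracle.

We now turn to the lower bound. Let $\mathcal P(\lambda_0,\omega)$ be the class of distributions satisfying (A1)--(A4) with $H=2d$, $(C_{\min},C_{\max},K)=(1,2,6)$, $\lambda\ge\lambda_0$ and $\nu\le4\omega$.

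\begin{theorem}\label{lower}
There is a universal $c>0$ such that, whenever $2d\le s\le p$, $0<\lambda_0\le1/(30d)$ and $1\le\omega\le\sqrt d$,
\[
\inf_{\hat B}\sup_{\mathcal P(\lambda_0,\omega)}\E\|P_{\hat B}-P_B\|^2
\ge c\min\Big\{1,\frac{s\{d+\omega\log(ep/s)\}}{t\lambda_0}\Big\}.
\]
The infimum is over all estimators based on $t$ observations.
\end{theorem}

For $\omega=1$ this is a version of the lower bounds in \cite{LLHL,HTL}. The additional content is that the factor $\nu$ is necessary at every order it can take. Thus Algorithm 2 with $\theta=0$ is minimax rate optimal on each of these classes whenever the rate is at most one. Taking $\omega=\sqrt d$ gives the worst-case rate stated in the Introduction.

Finally, knowledge of $s$ can be removed at a higher computational cost.

\begin{corollary}\label{adapt}
Under (A1)--(A4), there is a one-pass estimator $\check B_t$ that does not use $s$, has memory and amortized time $O(p\log p+pH)$, and satisfies
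\[
\E\|P_{\check B_t}-P_B\|^2\le C\,\frac{s\{H+\nu\log(ep/s)\}+H\log(ep)}{t\lambda}
\]
for all $t\ge1$, with $s=|S|$. For bounded $H$ the last term does not change the rate.
\end{corollary}

\section{Examples}
\textbf{Gaussian covariates.} Write $\tx=\Lambda z+x'$, where $z\sim N(0,I_d)$ is the standardized version of $B^Tx$ and $x'$ is independent of $(z,y)$. Then $\|\Lambda\|^2\le dC_{\max}$. For a unit vector $u$, Jensen's inequality and $\E\exp\{(u^Tz)^2/4\}=\sqrt2$ give
\[
\E\{(u^Tz)^2\mid y\in I_h\}\le4\log(\sqrt2/\pi_h).
\]
Hence $\nu\le C(1+s^{-1}d\log H)$ for every link function. If $H=O(d)$ and $s\ge d\log H$, then \eqref{risk} with $\theta=0$ gives the rate $s\{d+\log(ep/s)\}/(t\lambda)$, with $d$ allowed to grow.

\medskip\noindent\textbf{An explicit constant.} Suppose also that $\Sigma=I$, $\pi_h=1/H$ and $|S|>d$. Then $\psi$ is the outer product of the independent centered vectors $(I-P_B)\tx_S$ and $(\Theta^+)^T\varepsilon$. The covariance of the first is a nonzero projection. Since $\Theta\mathbf 1=0$, $\Gamma_H=H\Theta\Theta^T$ and $\cov(\varepsilon)=I/H-\mathbf 1\mathbf 1^T/H^2-\Theta^T\Theta$, the covariance of the second is $\Gamma_H^+-P_B$. The limit in \eqref{lil} is therefore
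\[
4(1-\lambda)/\lambda ,
\]
which does not involve $p$ or $s$.

\medskip\noindent\textbf{Nearly linear memory is necessary.} Let $v\in\{\pm1\}^p$ have independent coordinates, all centered except an unknown coordinate $j$ with mean $1/2$. Shamir \cite[Theorem 2]{Sha} showed that a one-pass algorithm with $b$ bits and $t$ samples identifies $j$, in the worst case, with probability at most $3/p+21\sqrt{tb/(16p)}$. Draw an independent uniform sign $y$ and set $x=yv$. Then (A1)--(A4) hold with $s=d=1$, $H=2$ and $\lambda=1/4$. An estimator satisfying \eqref{risk} with $\theta=0$ identifies $j$ with probability at least $3/4$ from $O(\log p)$ samples. It therefore needs at least of order $p/\log p$ bits.

\section{Conclusion}
Sparse SIR can be run online at cost $O(p+sH)$ with the batch minimax rate and the almost sure behavior of an oracle. The guarantees are for Algorithm 2; we make no claim about the rate of the truncated gradient algorithm of \cite{CCX}. The finite-sample bound is in expectation, and we do not claim that its dependence on $H$ is optimal when $H\gg d$. The constants have not been optimized, and we have not studied numerical performance.

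\appendix
\section{Appendix}
Below, $c$ and $C$ depend only on $(C_{\min},C_{\max},K)$ and not on $a$. Constants $C_a$ may also depend on $a$. We write $\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$ and
\[
\rho=1-C_{\min}/C_{\max},\qquad r=s(1+\nu L/H),\qquad r_\ell=r+s\theta^2\ell^2/H .
\]
Note that $\|I-\gamma\Sigma\|_\op\le\rho<1$, that $d\le\min\{s,H\}$, and that $\|Z\|\le C$ on $\mathcal Z$.

\subsection*{1. Preliminary lemmas}
The first lemma collects the maximal form of the Hsu--Robbins theorem and the Hartman--Wintner law; see \cite[Chapters 6 and 8]{Gut}. The vector forms follow by applying the scalar ones along finite nets of directions.

\begin{lemma}\label{classic}
Let $Y_n$ be the partial sums of i.i.d.\ centered vectors in a finite-dimensional space, with finite covariance matrix $V$.

(a) For every $\delta>0$, $\sum_n\Pr(\max_{i\le n}\|Y_i\|>\delta n)<\infty$.

(b) Almost surely, $\limsup_n\|Y_n\|^2/(2n\log\log n)=\|V\|_\op$.
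\end{lemma}

\begin{lemma}\label{ident}
We have $\col(\Theta)=\col(B)$, $\Theta\in\mathcal Z$ and $\|\Theta\|^2\le Cr/n_0$. If $\hat P$ projects onto the $d$ leading left singular vectors of any $Z\in\R^{p\times H}$, then
\begin{equation}\label{perturb}
\|\hat P-P_B\|^2\le (CH/\lambda)\|Z-\Theta\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (A3), $\E(\tx\mid B^Tx,y)=\Sigma B(B^T\Sigma B)^{-1}B^T\tx$, so $\col(\Theta)\subset\col(B)$. Since $MM^T\succeq\Gamma_H/(KH)$, the $d$th singular value of $\Theta$ satisfies $\sigma_d^2\ge c\lambda/H$. The two spaces are therefore equal.

Next, $\Theta^T\Sigma\Theta\preceq\cov(\phi)\preceq\diag(\pi)$, so $\Theta\in\mathcal Z$ and $\|\Theta\|^2\le Cd/H$. Also $n_0d/H\le2s+sL/H\le2r$.

By the optimality of $\hat P$, we have $\|(I-\hat P)Z\|\le\|(I-P_B)Z\|\le\|Z-\Theta\|$. Hence
\[
\sigma_d\|\hat P-P_B\|/\sqrt2\le\|(I-\hat P)\Theta\|\le2\|Z-\Theta\|.\qedhere
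\]
\end{proof}

\begin{lemma}\label{noise}
Fix $Z$, and let $N=\hG(Z)-G(Z)$ for a block of size $b\ge2$. Then $\E N=0$ and, for every fixed matrix $V$ and every $j$,
\begin{equation}\label{noise1}
\E\langle V,N\rangle^2\le C\|V\|^2(1+\|Z\|^2)/b,\qquad \E\|N_j\|^2\le C(1+\|Z\|^2)/b .
\end{equation}
If $Z\in\mathcal Z$, the matrix $\Omega_j=b\cov(N_j)$ satisfies
\begin{equation}\label{noise2}
\tr\Omega_j\le C,\qquad \tr\Omega_j^2\le C/H,\qquad \|\Omega_j\|_\op\le C\min\{v_j/H,\,H^{-1/2}\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\phi-\pi-Z^T\tx$. Then
\begin{equation}\label{ustat}
\hG(Z)=\frac1b\sum_i\tx_{(i)}w_{(i)}^T-\frac1{b(b-1)}\sum_{i\ne i'}\tx_{(i)}w_{(i')}^T ,
\end{equation}
where $(i)$ indexes the observations of the block. The terms of the second sum are centered, and two of them are uncorrelated unless they use the same pair of indices. So $\E N=0$ and, for an independent copy $w'$ of $w$,
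\begin{equation}\label{basic}
\E\langle V,N\rangle^2\le (C/b)\{\E(\tx^TVw)^2+\E(\tx^TVw')^2\}.
\end{equation}
By (A2) and Minkowski's inequality, $\E\|V^T\tx\|^4\le K\|V\|^4$ and $\E\|w\|^4\le C(1+\|Z\|^4)$. Cauchy--Schwarz gives the first bound in \eqref{noise1}. For the second, sum \eqref{basic} over the entries of row $j$ before applying Cauchy--Schwarz.

Now let $Z\in\mathcal Z$ and $\kappa_{jh}=\E\tx_j^2\mathbf 1\{y\in I_h\}$. For $u\in\R^H$,
\[
\E\tx_j^2(u^Tw)^2\le3\sum_hu_h^2\kappa_{jh}+3C_{\max}(u^T\pi)^2+3K\|Zu\|^2
\le3\sum_hu_h^2\kappa_{jh}+C\|u\|^2/H .
\]
Also $\E\tx_j^2(u^Tw')^2\le C\|u\|^2/H$. Thus \eqref{basic} gives $\Omega_j\preceq C\diag_h(\kappa_{jh}+1/H)$. Finally, $\sum_h\kappa_{jh}\le C_{\max}$, $\kappa_{jh}\le Kv_j/H$, and
\[
\sum_h\kappa_{jh}^2\le\sum_h\pi_h\E\tx_j^4\mathbf 1\{y\in I_h\}\le K^2/H .
\]
These bounds imply \eqref{noise2}.
\end{proof}

\subsection*{2. Analysis of the screening step}
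\begin{lemma}\label{screen}
Fix $Z\in\mathcal Z$ and $n\ge H+L$. Let $G=G(Z)$ and $\hat J=\mathrm{Screen}(Z,n)$. For $a$ large enough,
\[
\E\|G_{S\setminus\hat J}\|^2\le (C/a)\|G\|^2+Car/n .
\]
\end{lemma}
\begin{proof}
Put $g_j=\|G_j\|^2$ and
\[
\tau=\frac{4\|G\|^2}{k}+\frac an\Big(1+\frac{\nu L}H\Big).
\]
Call $j$ \emph{light} if $g_j\le\tau$ and $v_j\le\nu$. At most $k/4+s\le k/2$ rows are not light. Call $j$ \emph{strong} if $g_j\ge64\tau+av_jL/(Hn)$. Since $\sum_{j\in S}v_j\le s\nu$, the rows of $S$ that are not strong have total squared norm at most
\[
65s\tau=260\|G\|^2/a+65ar/n .
\]
It therefore suffices to show that a given strong row is discarded with probability at most $C/a$.

\emph{Halving.} Condition on the past before step $i$, and let $b\ge2^{-i/4}n$ be its block size. For fixed row vectors $u,u'$,
\[
\langle uR,u'R\rangle=\langle u,u'\rangle+\sum_{h<h'}(u_hu'_{h'}+u_{h'}u'_h)\langle R_h,R_{h'}\rangle .
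\]
The variables $\langle R_h,R_{h'}\rangle$ are centered and uncorrelated, with variance $1/(a2^i)$. The sum thus has variance at most $2\|u\|^2\|u'\|^2/(a2^i)$. The two blocks are independent, so $\E T_j=g_j$. Conditioning on the blocks gives
\[
\var T_j\le\frac{2}{a2^i}\Big(g_j+\frac{\tr\Omega_j}b\Big)^2+\frac{2g_j\|\Omega_j\|_\op}{b}+\frac{\tr\Omega_j^2}{b^2}.
\]
Using \eqref{noise2}, $1/b\le2^{i/4}\tau/a$ and $H\ge2^{i-1}$, we obtain
\[
\var T_j\le (C/a)2^{-i/4}\max\{g_j,\tau\}^2 .
\]
By Chebyshev's inequality, a strong row has $T_j\le2\tau$ with probability at most $\delta_i=(C/a)2^{-i/4}$. Likewise, a light row has $T_j>2\tau$ with probability at most $\delta_i$.

Suppose a row with $T_j>2\tau$ is discarded. Then at least $\max\{k,|J|/2\}$ rows exceed $2\tau$, and at least $|J|/4$ of them are light. By Markov's inequality this has probability at most $4\delta_i$. A given strong row is thus lost during halving with probability at most $5\sum_i\delta_i\le C/a$.

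\emph{Voting, strong rows.} Let $j\in J$ be strong. Since $\E\|A_j-G_j\|^2\le C/n\le C\tau/a$, we have $\|A_j-G_j\|\le\|G_j\|/5$ with probability at least $1-C/a$. On this event, with $u=A_j/\|A_j\|$,
\[
\|A_j\|\ge\tfrac45\|G_j\|>4\sqrt\tau,\qquad
\langle u,G_j\rangle-\tfrac12\|A_j\|\ge\tfrac12\|A_j\|-\tfrac15\|G_j\|\ge\tfrac15\|G_j\| .
\]
Given such an $A_j$, a block fails to vote for $j$ with probability at most $Cv_jL/(Hng_j)\le C/a$, by \eqref{noise2} and Chebyshev's inequality. Applying Markov's inequality to the number of failures shows that the score of $j$ exceeds $4\sqrt\tau$ with probability at least $1-C/a$.

\emph{Voting, light rows.} A light row can have a score above $4\sqrt\tau$ only if $\|A_j\|>4\sqrt\tau$. Given such an $A_j$, a vote requires $\langle u,\hG_j-G_j\rangle>\sqrt\tau$. This has probability at most $C\nu L/(Hn\tau)\le C/a$. The votes are conditionally independent, so the probability of at least $L/2$ votes is at most
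\[
2^L(C/a)^{L/2}\le e^{-L}\le s/p
\]
for large $a$. The expected number of light rows with a score above $4\sqrt\tau$ is thus at most $s$. A row with such a score is discarded only if there are at least $k/2$ of these light rows, which has probability at most $2s/k=2/a$. Adding the failure probabilities completes the proof.
\end{proof}

\subsection*{3. Proof of Theorem \ref{main}}
\emph{Step 1: the search.} Deleting rows does not increase the operator norm, so all search iterates lie in $\mathcal Z$. Consider one round of epoch $\ell$, taking $Z$ to $Z'$, and write $G=G(Z)$. Both $Z$ and $\Theta$ vanish outside $F\cup S$, so
\[
Z+\gamma G_F-\Theta=\{(I-\gamma\Sigma)(Z-\Theta)\}_{F\cup S}-\gamma G_{S\setminus F}.
\]
The map $\Pi$ is nonexpansive and fixes $\Theta$. With $N$ the noise of the update block, it follows that
\[
\|Z'-\Theta\|\le\rho\|Z-\Theta\|+\gamma\|G_{S\setminus F}\|+\gamma\|N_F\| .
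\]
This block is independent of $(Z,F)$, and $|F|\le s+ak$. Apply Lemmas \ref{noise} and \ref{screen} conditionally, and use $\|G\|\le C_{\max}\|Z-\Theta\|$, to get
\[
\|Z'-\Theta\|_{L_2}\le(\rho+Ca^{-1/2})\|Z-\Theta\|_{L_2}+C_a\sqrt{r/n_\ell}.
\]
Take $a$ so large that $(\rho+Ca^{-1/2})^a\le1/8$. Keeping the $s$ largest rows gives a best $s$-row approximation, so it at most doubles the distance to $\Theta$. Therefore
\[
\|Z^{(\ell+1)}-\Theta\|_{L_2}\le\tfrac14\|Z^{(\ell)}-\Theta\|_{L_2}+C_a\sqrt{r/n_\ell}.
\]
Since $n_{\ell+1}=4n_\ell$ and $\|\Theta\|^2\le Cr/n_0$, induction gives
\begin{equation}\label{pilot}
\E\|Z^{(\ell)}-\Theta\|^2\le C_ar/n_\ell\qquad(\ell\ge0).
\end{equation}

\emph{Step 2: one epoch of averaging.} Write $W=W_\ell$ and $b=b_\ell$. Both $W$ and $U_0$ are determined before the epoch starts. Let
\[
\Theta^W=\Sigma_W^+M=\Theta_W+\Sigma_W^+\Sigma\Theta_{W^c}.
\]
Then $\|\Theta^W\|\le C$ and $\|\Theta^W-\Theta\|\le C\|\Theta_{W^c}\|$. Also
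\[
\|\Theta_{W^c}\|\le\|U_0-\Theta\|\le\|Z^{(\ell)}-\Theta\|+\theta\ell\sqrt{s/(Hn_\ell)} .
\]
Put $D_q=U_q-\Theta^W$. By \eqref{pilot},
\begin{equation}\label{bias}
\E\|\Theta_{W^c}\|^2+\E\|\Theta^W-\Theta\|^2+\E\|D_0\|^2\le C_ar_\ell/n_\ell .
\end{equation}
With $\zeta_q=\{\hG(U_{q-1})-G(U_{q-1})\}_W$, the update reads
\begin{equation}\label{rec}
D_q=(I-\gamma\Sigma_W)D_{q-1}+\gamma\zeta_q .
\end{equation}
The $\zeta_q$ are martingale differences, and \eqref{noise1} gives $\E\|\zeta_q\|^2\le Cs(1+\E\|D_{q-1}\|^2)/b$. Since $D_{q-1}$ is supported on $W$ and $s/b\le1/a$,
\[
\E\|D_q\|^2\le(\rho^2+C/a)\E\|D_{q-1}\|^2+Cs/b .
\]
Take $a$ so large that $\rho^2+C/a\le(1+\rho^2)/2$. As $\|D_0\|\le C$, we obtain
\begin{equation}\label{iter}
\E\|D_q\|^2\le\E\|D_0\|^2+Cs/b,\qquad \E\|\zeta_q\|^2\le Cs/b .
\end{equation}
Summing \eqref{rec} gives, for $m\le2^\ell$,
\begin{equation}\label{sum}
b\sum_{q=1}^m(U_{q-1}-\Theta)=mb(\Theta^W-\Theta)+\Sigma_W^+\Big\{b\sum_{q=1}^m\zeta_q+\frac b\gamma(D_0-D_m)\Big\}.
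\end{equation}
Here $mb\le20an_\ell$. The martingale sum $b\sum_q\zeta_q$ has $L_2$ norm at most $C\sqrt{smb}$. By \eqref{bias} and \eqref{iter}, the other terms have $L_2$ norm at most $C_amb\sqrt{r_\ell/n_\ell}+C\sqrt{sb}$. Hence \eqref{sum} has $L_2$ norm at most $C_a\sqrt{r_\ell n_\ell}$.

\emph{Step 3: summing over epochs.} At the start of epoch $\ell$ we have $t\le C_an_\ell$ and
\begin{equation}\label{restrict}
Q_W-t\Theta=(Q-t\Theta)_W-t\Theta_{W^c}.
\end{equation}
By \eqref{bias}, the restriction of $Q$ increases $\|Q-t\Theta\|_{L_2}$ by at most $C_a\sqrt{r_\ell n_\ell}$. These bounds grow geometrically in $\ell$. At a block end $t$ in epoch $\ell$ we therefore have $\|Q-t\Theta\|_{L_2}\le C_a\sqrt{r_\ell n_\ell}$. Since $t\ge n_\ell$,
\begin{equation}\label{avg}
\E\|\bar\Theta_t-\Theta\|^2\le C_ar_\ell/n_\ell .
\end{equation}
For general $t$, let $\ell$ be the epoch of the latest block end. Then $t\le C_an_\ell$ and $\ell\le\log t$, so \eqref{avg} and \eqref{perturb} give \eqref{risk}. Before the first block end, use $\|\Theta\|^2\le Cr/n_0\le C_ar/t$ instead.

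Finally, epoch $\ell$ has $2^\ell$ block ends and $\sum_\ell2^\ell r_\ell/n_\ell<\infty$. By \eqref{avg}, the squared errors at block ends are almost surely summable. Thus $\bar\Theta_t\to\Theta$ and $P_{\hat B_t}\to P_B$ almost surely. \qed

\subsection*{4. Proof of Theorem \ref{as}}
In this proof the subscript $i$ indexes observations, and $O(\cdot)$ and $o(\cdot)$ may depend on the distribution and on all fixed parameters. Let $\xi_i=\tx_i\varepsilon_i^T$. These matrices are i.i.d.\ and centered. As in the proof of Lemma \ref{noise}, $\|\cov(\operatorname{vec}\xi_i)\|_\op\le C$.

\emph{Step 1: the support.} By \eqref{pilot}, $\sum_{\ell\ge1}\ell^{-2}n_\ell\|Z^{(\ell)}-\Theta\|^2$ has finite mean. Hence $\|Z^{(\ell)}-\Theta\|=o(\ell/\sqrt{n_\ell})$ almost surely. The threshold tends to zero, so eventually $S\subset W_\ell$ and $\Theta^{W_\ell}=\Theta$. If $|S|=s$, this forces $W_\ell=S$. If $\theta>0$, all rows outside $S$ eventually lie below the threshold, and again $W_\ell=S$.

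\emph{Step 2: the boundary term in \eqref{sum}.} In Lemma \ref{classic}(a), replace $\delta$ by $\delta/2$ and group the terms with $b_\ell\le n<2b_\ell$. This gives
\[
\sum_\ell2^\ell\Pr\Big(\max_{i\le b_\ell}\|Y_i\|>\delta b_\ell\Big)<\infty .
\]
Apply this and the Borel--Cantelli lemma to $(\xi_i,\ \tx_i\tx_i^T-\Sigma,\ \tx_i,\ \varepsilon_i)$, which has finite variance by (A2). Almost surely,
\begin{equation}\label{blocks}
\text{all its partial sums within the averaging blocks of epoch $\ell$ are uniformly }o(2^\ell).
\end{equation}
So the block covariances satisfy $\widehat\Sigma\to\Sigma$ and $\hG(\Theta)\to0$, uniformly over these blocks. For large $\ell$,
\[
D_q=(I-\gamma\widehat\Sigma_W)D_{q-1}+\gamma\hG(\Theta)_W,
\qquad\text{so}\qquad \|D_q\|\le\tfrac{1+\rho}2\|D_{q-1}\|+o(1).
\]
Since $D_0\to0$, we get $\max_q\|D_q\|\to0$. Thus $b_\ell(D_0-D_m)=o(2^\ell)$, uniformly in $m$.

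\emph{Step 3: the martingale term.} By \eqref{ustat}, with sums over block $q$ and $b=b_\ell$,
\[
b\zeta_q-\sum_i(\xi_i)_W=-\Big\{\frac1{b-1}\sum_{i\ne i'}\tx_i\varepsilon_{i'}^T+b(\widehat\Sigma-\Sigma)(U_{q-1}-\Theta)\Big\}_W .
\]
This identity does not require $S\subset W$. Its right side is a martingale difference in $q$, with second moment $O(1+b\,\E\|U_{q-1}-\Theta\|^2)$. This is $O(1)$ by \eqref{bias} and \eqref{iter}. By Doob's inequality, the maximal partial sum over epoch $\ell$ has second moment $O(2^\ell)$. Since $\sum_\ell4^{-\ell}2^\ell<\infty$, that maximum is $o(2^\ell)$ almost surely. Hence \eqref{sum} becomes
\begin{equation}\label{linear}
b_\ell\sum_{q=1}^m(U_{q-1}-\Theta)=\Sigma_{W_\ell}^+\sum_i\xi_i+o(2^\ell),
\end{equation}
uniformly in $m$, where $i$ runs over the first $m$ blocks of the epoch.

\emph{Step 4: part (i).} Once $S\subset W_\ell$, the restriction \eqref{restrict} does not increase $\|Q-t\Theta\|$. By Lemma \ref{classic}(b), the right side of \eqref{linear} eventually has norm at most $C\sqrt{T\log\log T}$, where $T$ is the last index in its sum. The epochs grow geometrically, so
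\[
\limsup_{t\to\infty} t\|\bar\Theta_t-\Theta\|^2/\log\log t\le C .
\]
Now apply \eqref{perturb}.

\emph{Step 5: part (ii).} Once $W_\ell=S$ for all remaining epochs, further restrictions leave $Q$ unchanged. Summing \eqref{linear} over epochs gives, at block ends,
\begin{equation}\label{bahadur}
\bar\Theta_t-\Theta=\Sigma_S^+\frac1t\sum_{i=1}^t\xi_i+o(t^{-1/2}).
\end{equation}
Blocks have length $O(\sqrt t)$, so \eqref{blocks} and Lemma \ref{classic}(b) extend this to all $t$.

The oracle matrix eventually has error $(\widehat\Sigma_t)_S^+\hG_t(\Theta)$, where $\hG_t$ uses all $t$ observations. By Lemma \ref{classic}(b), this error equals $\Sigma_S^+t^{-1}\sum_{i\le t}\xi_i+O(\log\log t/t)$. So the oracle matrix also satisfies \eqref{bahadur}.

The $d$ positive eigenvalues of $\Theta\Theta^T$ are separated from zero. By first-order perturbation of a spectral projection, the leading left singular projection of $\Theta+\Delta$ is
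\[
P_B+(I-P_B)\Delta\Theta^++\{(I-P_B)\Delta\Theta^+\}^T+O(\|\Delta\|^2).
\]
This proves \eqref{expansion}. Since $\psi_i=(I-P_B)\psi_iP_B$, we have $\|\sum_i(\psi_i+\psi_i^T)\|^2=2\|\sum_i\psi_i\|^2$. Lemma \ref{classic}(b) now gives \eqref{lil}. \qed

\subsection*{5. Proof of Theorem \ref{lower}}
\emph{Step 1: a packing.} Let $s'=s-d\ge s/2$, $m\in\{1,d\}$ and $0<\delta\le1$. Among $p-d$ rows, form $s'$ disjoint groups of $\lfloor p/s\rfloor$ rows. By greedy selection and Hoeffding's inequality, there is a set $\mathcal C\subset\{\pm1\}^m$ with Hamming distances at least $m/4$ and $|\mathcal C|\ge\max\{2,e^{m/8}\}$.

In each group choose one row, and fill its first $m$ entries with an element of $\mathcal C$ times $\delta/\sqrt{ms'}$. There are $q=\lfloor p/s\rfloor|\mathcal C|\ge2$ choices per group, and different choices are at squared distance at least $\delta^2/s'$. A Hamming ball of radius $s'/8$ in $\{1,\dots,q\}^{s'}$ has at most $2^{0.55s'}q^{s'/8}\le q^{3s'/4}$ points. Greedy selection therefore gives a set $\mathcal A_m\subset\R^{(p-d)\times d}$ with
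\[
\log|\mathcal A_m|\ge cs\{m+\log(ep/s)\},\qquad \|A\|=\delta,\qquad \|A-A'\|^2\ge\delta^2/8\quad(A\ne A').
\]
Let $B=(\beta_1,\dots,\beta_d)=(I_d,A^T)^T$, and define $B'$ from $A'$ in the same way. Each has $s$ nonzero rows. Since $A-A'=(-A',I)(P_B-P_{B'})B$, we have $\|P_B-P_{B'}\|^2\ge\delta^2/32$.

Suppose the distributions attached to $\mathcal A_m$ have pairwise Kullback--Leibler divergences at most $\kappa\delta^2$. Take $\delta^2=\min\{1,c\log|\mathcal A_m|/(t\kappa)\}$. Fano's inequality, or Le Cam's if $|\mathcal A_m|=2$, then bounds the minimax risk below by
\begin{equation}\label{fano}
c\min\big\{1,\ s(m+\log(ep/s))/(t\kappa)\big\}.
\end{equation}
Label the $2d$ slices by $(h,\varsigma)\in\{1,\dots,d\}\times\{\pm1\}$, and let $y$ take one value in each. Put $\eta=e\sqrt{d\lambda_0}\le1/2$.

\emph{Step 2: Gaussian covariates.} For $A\in\mathcal A_d$, let $x\sim N(0,I_p)$ and
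\[
\Pr\{y=(h,\varsigma)\mid x\}=\{1+\varsigma\eta\sin(\beta_h^Tx)\}/(2d).
\]
The slices have equal probabilities and $\nu\le5/2$. From $\E x\sin(\beta^Tx)=e^{-\|\beta\|^2/2}\beta$ and $\|\beta_h\|^2\le2$,
\[
\Gamma_H=\frac{\eta^2}d\sum_{h\le d}e^{-\|\beta_h\|^2}\beta_h\beta_h^T\succeq\lambda_0BB^T .
\]
As $B^TB\succeq I_d$, these distributions belong to $\mathcal P(\lambda_0,\omega)$. The Kullback--Leibler divergence is at most the chi-squared divergence, which is at most
\[
(2\eta^2/d)\|A-A'\|^2\le8e^2\lambda_0\delta^2
\]
because $\sin$ is $1$-Lipschitz. So \eqref{fano} holds with $m=d$ and $\kappa=8e^2\lambda_0$. This settles the case $d=1$, where $\omega=1$.

\emph{Step 3: unequal variances.} Let $d\ge2$ and $A\in\mathcal A_1$. Let $x_d$ be uniform on $[-\sqrt3,\sqrt3]$. Divide this interval into $d$ equal parts, and let $h$ index the part containing $x_d$. Given $x_d$, let the other coordinates be independent $N(0,\sigma_h^2)$, where $\sigma_1^2=\omega$ and $\sigma_h=1$ for $h>1$. Set $y=(h,\varsigma)$, where
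\[
\E(\varsigma\mid x)=\mathbf 1\{h<d\}\,(\eta/\sigma_h)\sin(\beta_h^Tx/\sigma_h).
\]
Since $\beta_d^Tx=x_d$, model \eqref{model} holds. The other coordinates are conditionally isotropic Gaussian, so $\E(x\mid B^Tx)=P_Bx$. The eigenvalues of $\Sigma$ lie in $[1,2]$. Because $\omega^2\le d$, we have $\E\sigma_h^4\le2$. Together with $\E x_d^4=9/5$, this gives (A2) with $K=6$.

The slices have equal probabilities, $\nu\le1+\max\{3,3\omega/2\}\le4\omega$, and
\[
\Gamma_H=\frac{\eta^2}d\sum_{h<d}e^{-\|\beta_h\|^2}\beta_h\beta_h^T+(1-d^{-2})\beta_d\beta_d^T\succeq\lambda_0BB^T .
\]
So these distributions also belong to $\mathcal P(\lambda_0,\omega)$. Two of them differ only in the conditional law of $\varsigma$ on $\{h=1\}$. Their divergence is at most $2\eta^2\|A-A'\|^2/(d\omega)$. Thus \eqref{fano} holds with $m=1$ and $\kappa=8e^2\lambda_0/\omega$. Taking the larger of the two lower bounds proves the theorem. \qed

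\subsection*{6. Proof of Corollary \ref{adapt}}
Run only the search step, once for each sparsity input in $\{1,2,4,\dots\}\cap[1,p]$ and once for $p$. There are $O(\log(ep))$ copies, of total cost $O(p\log p+pH)$.

At each time $n=2,4,8,\dots$, freeze the latest matrix $Z^{(\ell)}$ of every copy, and call these candidates $Z^{[i]}$. One copy $i_*$ has its input in $[s,2s]$. The quantity \eqref{nu} is nonincreasing in the sparsity input, so \eqref{pilot} gives $\E\|Z^{[i_*]}-\Theta\|^2\le C_ar/n$.

On the next $n$ observations, compute the trace $\widehat{\mathcal R}(Z^{[i]})$ of the sample covariance of $\phi-(Z^{[i]})^Tx$. Let $\hat\imath$ minimize it. For $2n\le t<4n$, let $\check B_t$ consist of the $d$ leading left singular vectors of $Z^{[\hat\imath]}$.

Put $\Delta^{[i]}=Z^{[i]}-\Theta$ and $f_i=\|\Sigma^{1/2}\Delta^{[i]}\|$. Since $\widehat{\mathcal R}$ is quadratic,
\[
\widehat{\mathcal R}(Z^{[i]})-\widehat{\mathcal R}(\Theta)=-2\big\langle\Delta^{[i]},\hG(\Theta+\Delta^{[i]}/2)\big\rangle=f_i^2-2f_i\chi_i ,
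\]
where $\E\chi_i^2\le C/n$ by \eqref{noise1}, with $\chi_i=0$ if $f_i=0$. Let $\chi=\max_i|\chi_i|$, so that $\E\chi^2\le C\log(ep)/n$. Minimality gives $(f_{\hat\imath}-\chi)^2\le(f_{i_*}+\chi)^2$, and hence $f_{\hat\imath}\le f_{i_*}+2\chi$. Therefore
\[
\E\|Z^{[\hat\imath]}-\Theta\|^2\le C_a\{r+\log(ep)\}/n ,
\]
and \eqref{perturb} gives the claim for $t\ge4$. For $t<4$, apply \eqref{perturb} with $Z=0$ and $\|\Theta\|\le C$. \qed

\end{document}
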